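# A Self-Stabilizing Q-Learning Algorithm for Potential and Extendable Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a payoff-based Q-learning algorithm with constant parameters and finite memory. Its estimated equilibrium becomes fixed at a pure Nash equilibrium after finitely many rounds, almost surely and from every initial state. Players explore independently and know only a bound $n$ on the number of players on which a utility depends. We determine exactly the games in which the algorithm converges. They include all potential games, all generalized weakly acyclic games and all interdependent games with a pure equilibrium. In potential games, suitable parameters make the expected total time spent away from $\varepsilon$-equilibria polynomial. The memory needed for coordination is logarithmic in $n$. We show that this order is optimal, and that no finite-memory rule has the same guarantee without such a bound.

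## 1. INTRODUCTION

Many problems of decentralized control, such as routing and resource allocation, can be modelled as potential games, Monderer and Shapley (1996). In large systems a player often knows neither its utility function nor the actions of the others. It must learn from the payoffs it receives in repeated play. Algorithms with constant parameters are attractive here, since they keep adapting when the game changes. Their weakness is that exploration never dies out, so the experiments of one player keep corrupting the estimates of another.

If players know their utilities and observe each other's actions, bounded recall suffices for almost sure convergence from every initial state, Hart and Mas-Colell (2006), Jaggard et al. (2014). With payoff information only, the usual guarantee is weaker: equilibrium is played with high probability, provided exploration is rare enough. This is known for weakly acyclic games, Marden et al. (2009), Chasparis (2025), and for interdependent games with a pure equilibrium, Young (2009). Decentralized Q-learning has similar guarantees with constant step-sizes and no synchronization, Yongacoglu et al. (2023), and in generalized weakly acyclic games, Yongacoglu et al. (2024). Such guarantees allow the learned profile to leave equilibrium infinitely often.

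Almost sure results have used additional structure. Germano and Lugosi (2007) let the parameters vary with time. The safe experimentation rule of Marden et al. (2009) uses the running maximum of a common utility. Babichenko (2012) treats generic games. He obtains convergence to approximate mixed equilibria, and to pure equilibria when players know their indices or their exact number. He also shows that, without extra information, finite memory cannot make the frequency of pure equilibrium play tend to one in all generic games having such an equilibrium.

Wang and Pavel (2014) ask instead that the *estimated equilibrium*, the profile of actions the players currently regard as best, converge while exploration continues at a constant rate. Their Theorem 7 states this for potential games without ties. It assumes favourable Q-values, and that two players eventually never explore in the same round. Section 5 shows that their recursion can fail even under these assumptions, so the algorithm has to be changed.

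Our contribution is an algorithm that attains their conclusion without any of these assumptions.

- For every exploration rate in $(0,1)$, it converges from all initial states if and only if the game is *extendable* (Theorem 6). This class is strictly larger than the union of the generalized weakly acyclic games and the interdependent games with a pure equilibrium. Extendability is necessary for any payoff-based rule that admits every equilibrium as a limit.
- In potential games, the expected number of rounds in which the estimate is not an $\varepsilon$-equilibrium, counted over the infinite horizon, can be made polynomial (Theorem 8).
- Its memory is optimal in $n$ up to a constant factor in the number of bits, and the bound $n$ cannot be dispensed with (Theorem 9).

To our knowledge, no earlier payoff-based rule with finite memory has the first guarantee even for all potential games. As in Wang and Pavel (2014), payoffs are observed without noise.

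Several ingredients are borrowed. Schedules that overlap little under every time shift come from protocol sequences for collision channels, Massey and Mathys (1985), Shum et al. (2009). Redrawing a label after a conflict is standard in decentralized colouring, Duffy et al. (2013). Our search mode resembles the discontent mood of Young (2009). The first memory bound combines the duplication of a player, as in Babichenko (2012), with a state-counting argument like that of Cai et al. (2012).

Section 2 sets up the model and Section 3 defines the algorithm. The theorems are proved in Section 4. Section 5 contains two examples, and Section 6 concludes.

**Notation**

| Notation | Meaning |
|---|---|
| $\mathcal I=\{1,\dots,N\}$ | set of players |
| $\mathcal A_i=\{1,\dots,m_i\}$ | actions of player $i$, with $m=\max_i m_i$ |
| $\mathcal U_i(a)$ | utility of player $i$ at profile $a$ |
| $\mathcal N_i$ | neighbours of player $i$ |
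| $a(k)$, $\hat a(k)$ | played profile and estimated equilibrium in round $k$ |
| $Q_{ij}$ | Q-value of action $j$ of player $i$ |
| $p_i$ | signature of player $i$ |

## 2. BACKGROUND

### 2.1 Finite strategic-form games

Fix a finite game $\mathcal G$ and a number $\varepsilon\ge0$. Player $i$ is *satisfied* at a pure profile $a$ if $\mathcal U_i(j,a_{-i})\le\mathcal U_i(a)+\varepsilon$ for all $j\in\mathcal A_i$. The profile is an *$\varepsilon$-equilibrium* if every player is satisfied. For $\varepsilon=0$ these are the pure Nash equilibria.

A player $l\ne i$ is a *neighbour* of $i$ if two profiles differing only in coordinate $l$ give different values of $\mathcal U_i$. This relation need not be symmetric. A set $S\subseteq\mathcal I$ is *autonomous* if $\mathcal N_i\subseteq S$ for all $i\in S$. Its members then play a game $\mathcal G_S$ of their own.

### 2.2 Potential games and extendable games

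A game is a *potential game* if some function $P$ changes, under every unilateral deviation, by the same amount as the deviator's utility. An *$\varepsilon$-improvement path* is a sequence of unilateral deviations, each gaining more than $\varepsilon$. In a potential game such paths are finite, since $P$ increases along them.

**Definition 1.** A game $\mathcal G$ is *$\varepsilon$-extendable* if, for every autonomous set $S$, every $\varepsilon$-equilibrium of $\mathcal G_S$ is the restriction of an $\varepsilon$-equilibrium of $\mathcal G$. For $S=\emptyset$ this means that $\mathcal G$ has an $\varepsilon$-equilibrium. We omit the prefix when $\varepsilon=0$.

**Proposition 2.** Each of the following conditions implies that $\mathcal G$ is $\varepsilon$-extendable.

1. From every profile, some finite sequence of profiles leads to an $\varepsilon$-equilibrium, with only unsatisfied players changing action at each step.
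2. The game has an $\varepsilon$-equilibrium, and its only autonomous sets are $\emptyset$ and $\mathcal I$.

**Proof.** The second case is immediate. In the first, start the sequence at any profile extending a given $\varepsilon$-equilibrium of $\mathcal G_S$. The players in $S$ stay satisfied whatever the others do, so they never move. □

Potential games satisfy the first condition for every $\varepsilon$. For $\varepsilon=0$ it is the definition of a generalized weakly acyclic game, Yongacoglu et al. (2024). A game is interdependent, Young (2009), if at every profile every nonempty proper group can change the payoff of some outsider. Such a game satisfies the second condition whenever it has a pure equilibrium.

### 2.3 Repeated games

The game is played in rounds $k=0,1,\dots$. A *payoff-based rule* has a set of states. A player's state determines its estimate $\hat a_i\in\mathcal A_i$ and the distribution of its action. The distribution of its next state depends only on its state, its action and its payoff. All these distributions are discrete. Players randomize independently, and players with the same action set use the same rule.

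**Definition 3.** A rule *$\varepsilon$-stabilizes* $\mathcal G$ if, from every joint initial state, there are almost surely a finite time $\tau$ and an $\varepsilon$-equilibrium $a^*$ such that $\hat a(k)=a^*$ for all $k\ge\tau$. Again we omit the prefix when $\varepsilon=0$.

Since the initial state is arbitrary, such a rule needs no reset after a change of utilities or players, as long as it stabilizes the new game. Below, a *path* is a finite sequence of states and actions that has positive probability.

## 3. A SELF-STABILIZING Q-LEARNING ALGORITHM

The players share one piece of information.

**Assumption 3.1.** The players know a common integer $n\ge2$ such that $|\mathcal N_i|\le n-1$ for all $i$.

Any upper bound on $N$ will do. In a sparse network, $n$ can be independent of $N$.

Let $\Pi$ consist of the $16n^2$ smallest primes greater than $4n$, and put

$$K=n+1,\qquad W=4n,\qquad T=KW\max\Pi. \tag{1}$$

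The $r$-th prime is $O(r\log r)$, so $T=O(n^4\log n)$. Fix constants $\xi,\eta\in(0,1)$.

Player $i$ holds an estimate $\hat a_i$, a vector $Q_i\in\mathbb R^{m_i}$ and a *signature* $p_i\in\Pi$. It is in one of three modes.

**Rest.** The player plays $\hat a_i$. With probability $\xi$ it starts a survey in the next round, and otherwise it stays at rest.

**Survey.** A survey consists of consecutive *trials* of the actions $j=1,\dots,m_i$, each lasting $T$ rounds. If the trial of $j$ starts in round $t$, the player plays $j$ during the $W$ *pulses*

$$\{t+sKp_i,\ \dots,\ t+sKp_i+K-1\},\qquad s=0,\dots,W-1, \tag{2}$$

and plays $\hat a_i$ in the other rounds. The payoff $v_s$ in the first round of pulse $s$ is a *sample*. At the end of the trial the player sets

$$Q_{ij}\leftarrow\operatorname{maj}(v_0,\dots,v_{W-1}). \tag{3}$$

Here maj is the one-pass majority vote of Boyer and Moore (1991). It stores one candidate and one counter, and it returns one of the samples. If a value occurs in more than half of the samples, it returns that value.

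A pulse raises an *alarm* if the payoff changes at each of the $n$ transitions between its consecutive rounds. A survey is *flagged* if it raises an alarm or changes a component of $Q_i$. It ends in one of two ways.

- If it is flagged, the player keeps $\hat a_i$ and redraws $p_i$ uniformly from $\Pi$. It then goes to search with probability $\eta$, and otherwise to rest.
- If it is not flagged, the player goes to rest. It replaces $\hat a_i$ by the first maximizer of $Q_i$ if and only if

$$\max_j Q_{ij}>Q_{i\hat a_i}+\varepsilon. \tag{4}$$

**Search.** The player plays a uniformly random action, adopts it as $\hat a_i$ and redraws $p_i$ uniformly. It then goes to rest with probability $1/2$, and otherwise stays in search.

*Remark 3.1.* Update (3) is a Q-learning step of size one, applied to a filtered payoff. A player stores $m_i+2$ payoff values: $Q_i$, the candidate and the previous payoff. Its other variables, including the flag and a vote counter capped at $W$, take $O(\log(nm_i))$ bits. All variables may be initialized arbitrarily, so a player may begin in the middle of a survey. From a given initial state only finitely many joint states are reachable.

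## 4. CONVERGENCE ANALYSIS

Two requirements pull in opposite directions. Simultaneous experiments must eventually be unable to produce an error, because any error that remains possible occurs infinitely often. Yet simultaneous experiments must occur, because the influence of one player on another may be visible only when several players deviate together. The schedule (2) meets both: pulses can coincide, but pulses with different signatures coincide too rarely to affect a majority.

### 4.1 Absorption of estimated equilibria

Call $Q_i$ *exact* if $Q_{ij}=\mathcal U_i(j,\hat a_{-i})$ for all $j$.

**Proposition 4.** Consider a complete survey of player $i$ during which no neighbour of $i$ searches or changes its estimate. Then the survey raises no alarm. Suppose also that every trial of a neighbour that overlaps the survey uses a signature different from $p_i$. Then the survey leaves $Q_i$ exact.

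**Proof.** A neighbour changes action only on entering or leaving one of its pulses. Pulses last $K$ rounds and are separated by at least $K$ rounds, also across trials. Hence each neighbour changes action at most once within a pulse of $i$. The payoff of $i$ therefore changes at most $n-1$ times within that pulse, and there is no alarm.

Now fix a trial of $i$, and a trial of a neighbour with signature $p'\ne p_i$. Suppose that two samples $s_1\neq s_2$ of the former fall in pulses $s_1',s_2'$ of the latter, at positions $r_1,r_2\in\{0,\dots,K-1\}$. Subtracting their times gives

$$(s_1-s_2)Kp_i=(s_1'-s_2')Kp'+(r_1-r_2).$$

Thus $K$ divides $r_1-r_2$, so $r_1=r_2$, and then $p'$ divides $s_1-s_2$. This is impossible, since $0<|s_1-s_2|<W<p'$.

So each trial of a neighbour disturbs at most one sample. All trials have length $T$, counting one in progress at time $0$ as having begun earlier. The trial of $i$ therefore meets at most two trials of each neighbour, and at most $2(n-1)<W/2$ of its samples are disturbed. If $j$ is the action tried, the other samples equal $\mathcal U_i(j,\hat a_{-i})$, and (3) returns this value. □

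**Proposition 5.** Let $F\subseteq\mathcal I$, and fix the signatures outside $F$. The signatures in $F$ can be chosen so that

$$p_i\ne p_l\qquad\text{for all } i\in F,\ l\in\mathcal N_i. \tag{5}$$

**Proof.** By counting, every nonempty $F'\subseteq F$ contains a player who is a neighbour of at most $n-1$ members of $F'$. Placing such a player last and repeating, we order $F$ so that each player is a neighbour of at most $n-1$ earlier ones.

Assign signatures in this order. Each player avoids the signatures already given to its neighbours, and those of the earlier players of whom it is a neighbour. This excludes at most $2(n-1)<|\Pi|$ values. □

**Corollary 4.1.** Suppose that all players are at rest, $\hat a$ is an $\varepsilon$-equilibrium, $Q_i$ is exact for all $i\in F$, and (5) holds. As long as no player outside $F$ searches or changes its estimate or signature, no survey of a player in $F$ is flagged or changes an estimate.

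**Proof.** Consider the first offending survey to end, and let $i\in F$ be its owner. Until it ends, nobody searches and all estimates and signatures are constant. By Proposition 4 it raises no alarm and rewrites $Q_i$ with the same exact values. So it is not flagged, and (4) fails. This is a contradiction. □

### 4.2 Convergence from every initial state

**Theorem 6.** Let Assumption 3.1 hold, and let $\varepsilon\ge0$ and $\xi,\eta\in(0,1)$ be arbitrary. The algorithm $\varepsilon$-stabilizes $\mathcal G$ if and only if $\mathcal G$ is $\varepsilon$-extendable. In that case there is a random time with a geometric tail after which nobody searches, every $Q_i$ is exact, and $\hat a(k)$ equals a fixed $\varepsilon$-equilibrium.

**Proof.** Suppose that $\mathcal G$ is $\varepsilon$-extendable. The joint state is a finite Markov chain, so it enters a closed communicating class at a time with a geometric tail. Fix such a class $R$. Let $F$ be the set of players who are searching in some state of $R$, and let $S=\mathcal I\setminus F$.

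*Step 1: within $R$, a player $i\in S$ has no alarms, and $Q_i$, $p_i$ and $\hat a_i$ are constant.*

A flagged survey leads to search with positive probability, and $R$ is closed. So no survey of $i$ is flagged within $R$. Hence $i$ has no alarms, and $Q_i$ and $p_i$ are constant. By (4), any change of $\hat a_i$ then strictly increases $Q_{i\hat a_i}$. Such a change could never be undone, so it cannot occur in a communicating class.

*Step 2: there is a state $z\in R$ in which all of $F$ searches and all of $S$ rests.*

Take a path in $R$ along which every member of $F$ searches at some time. Modify it so that a player who has entered search stays there and draws the same actions as on the original path. The joint actions and payoffs are unchanged. The players who have not yet entered search can therefore make their original transitions, and the modified sequence is again a path.

This path lies in $R$ and ends with all of $F$ searching. Prolong it by keeping $F$ in search while the members of $S$ finish their surveys and start no new ones.

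*Step 3: $S$ is autonomous.*

Otherwise there are $i\in S$ and partial profiles $b_S,c_F,c'_F$ with

$$\mathcal U_i(b_S,c_F)\ne\mathcal U_i(b_S,c'_F).$$

Start from $z$ and choose a large $t$. Let each $l\in S$ rest until round $t-(b_l-1)T$, and begin a survey in that round. Its trial of $b_l$ then begins in round $t$, so $S$ plays $b_S$ in rounds $t,\dots,t+K-1$.

Let $F$ stay in search and alternate between $c_F$ and $c'_F$ in these rounds. All of this has positive probability. It raises an alarm for $i$, contrary to Step 1.

*Step 4: $Q_i$ is exact for $i\in S$, and $\hat a_S$ is an $\varepsilon$-equilibrium of $\mathcal G_S$.*

From $z$, let $i\in S$ survey while the other members of $S$ rest. By Step 3 and Proposition 4, the survey leaves $Q_i$ exact. By Step 1 it is not flagged and does not change $\hat a_i$. Hence (4) fails, and $i$ is satisfied.

*Step 5: $F$ is empty.*

Extend $\hat a_S$ to an $\varepsilon$-equilibrium $a^*$ of $\mathcal G$, and choose signatures for $F$ by Proposition 5. From $z$, let the members of $F$ play $a_F^*$, draw these signatures and go to rest, while $S$ stays at rest.

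Next let the members of $F$ survey one at a time, with everyone else at rest. Each survey leaves its owner's Q-vector exact. If the survey is not flagged, the estimate is unchanged because $a^*$ is an $\varepsilon$-equilibrium. If it is flagged, let its owner redraw the same signature and go to rest.

This path ends in a state $z'\in R$ that satisfies the hypotheses of Corollary 4.1. By Step 1, the players outside $F$ never search or change their estimates or signatures. So no member of $F$ searches on any path from $z'$. But every state of $R$ is reachable from $z'$, and therefore $F=\emptyset$.

Steps 1 and 4, with $S=\mathcal I$, now give all the stated properties.

Conversely, let $S$ be autonomous, and let $a_S$ be an $\varepsilon$-equilibrium of $\mathcal G_S$ with no extension. Start the members of $S$ at rest, with estimates $a_S$, exact Q-vectors, and signatures given by Proposition 5 for the whole of $\mathcal G_S$. By Corollary 4.1 applied to $\mathcal G_S$, their estimates never change. Hence $\hat a(k)$ is never an $\varepsilon$-equilibrium of $\mathcal G$. □

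**Corollary 4.2.** Take $\varepsilon=0$. Under Assumption 3.1, the algorithm stabilizes every potential game, every generalized weakly acyclic game, and every interdependent game with a pure equilibrium. Almost surely, the upper frequency of the rounds in which play differs from the limiting equilibrium is at most $\xi KW\sum_i m_i$.

**Proof.** The first claim follows from Proposition 2 and Theorem 6. Eventually nobody searches, and player $i$ deviates from its estimate in at most $m_iKW$ rounds per survey. By the strong law of large numbers, it starts surveys with upper frequency at most $\xi$. □

*Remark 4.1.* The obstruction in Theorem 6 is not special to this algorithm. Under any payoff-based rule, an autonomous set evolves in $\mathcal G$ exactly as in $\mathcal G_S$. Suppose that each equilibrium of $\mathcal G_S$ is a limit with positive probability from some initial state. Then the rule can stabilize $\mathcal G$ only if all these equilibria extend. So a rule can go beyond the extendable games only by excluding some equilibria as limits.

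### 4.3 Convergence time in potential games

In this subsection we assume $N\le n$. Call a joint state *settled* if all players rest, every $Q_i$ is exact, and $\hat a$ is an $\varepsilon$-equilibrium. Signatures may coincide in a settled state, but such conflicts are usually repaired before any estimate changes.

**Proposition 7.** From a settled state, the probability that $\hat a$ ever changes is at most $2N\eta+1/8$.

**Proof.** Call the end of a flagged survey a *draw*. Order the draws by time, breaking ties by player index. A draw is *bad* if its owner goes to search or picks a signature held at that moment by another player. Given the past, a draw is bad with probability at most $\eta+N/|\Pi|$.

Consider the surveys that end no later than the round of the first bad draw, or all surveys if there is no bad draw. Nobody searches during them. We show by induction on their ending times that none changes an estimate, and that at most two per player are flagged.

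Before the first flagged survey of player $i$, the vector $Q_i$ is exact, so (4) fails. A flagged survey does not change the estimate. After a good draw by $i$, its signature differs from all the others, and every later good draw preserves this property. Proposition 4 thus applies to all later surveys of $i$ under consideration. The first of them makes $Q_i$ exact and may be flagged. The remaining ones are not flagged. None changes $\hat a_i$, because each ends with $Q_i$ exact. This completes the induction.

Hence $\hat a$ can change only if there is a bad draw, and the first bad draw must be among the first $2N$ draws. This has probability at most $2N(\eta+N/|\Pi|)\le2N\eta+1/8$. □

Let $L\ge1$ be an integer bounding the number of steps of every $\varepsilon$-improvement path. Every potential game has such a bound. Put

$$B=mT+1,\qquad J=2L+1,\qquad \lambda=\ln(32nJ),\qquad H=J\lceil\lambda/\xi\rceil+2B.$$

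Let $D$ be the total number of rounds $k\ge0$ in which $\hat a(k)$ is not an $\varepsilon$-equilibrium.

**Theorem 8.** Suppose that

$$\xi\le\frac1{64Bn^2J\lambda},\qquad \eta\le\frac1{64nJ\lambda}. \tag{6}$$

From every initial state, with probability at least $1/2$, the estimate equals a fixed $\varepsilon$-equilibrium from round $H$ on. Moreover, $\Pr(D>rH)\le2^{-r}$ for all integers $r\geq0$, and $\mathbb E D\le2H$.

**Proof.** In each round, give each player an independent coin that *rings* with probability $\xi$. A resting player whose coin rings starts a survey in the next round. Divide the first $H$ rounds into $B$ initial rounds, $J$ windows of length $\lceil\lambda/\xi\rceil$, and $B$ final rounds. By (6), $H\xi\le3J\lambda$. We exclude five events concerning these $H$ rounds.

1. Some player has no ring in some window. This has probability at most $NJe^{-\lambda}\le2/64$.
2. There is a ring in the initial or final rounds. This has probability at most $2BN\xi\le1/64$.
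3. Two rings are fewer than $B$ rounds apart. This has probability at most $N^2HB\xi^2\le3/64$.
4. A player who starts in search has not left it by round $B$. This has probability at most $N2^{-B}\le1/64$.
5. Some survey is followed by search. The expected number of surveys is at most $N+NH\xi$, so this has probability at most $\eta(N+NH\xi)\le4/64$.

With probability more than $3/4$ none of these occurs. Then all players are at rest in round $B$. Each ring starts a survey that ends before round $H$, and all other players rest during it. By Proposition 4, the survey raises no alarm and leaves its owner's Q-vector exact. So every change of $\hat a$ made by these surveys is an $\varepsilon$-improvement step.

Group the first $2L$ windows into consecutive pairs. If $\hat a$ is not an $\varepsilon$-equilibrium when the surveys triggered in a pair begin, one of them changes $\hat a$. Otherwise an unsatisfied player would survey twice against the same profile. Its second survey would not be flagged, and (4) would make it move.

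No $\varepsilon$-improvement path has more than $L$ steps, so $\hat a$ is an $\varepsilon$-equilibrium after the surveys of these $L$ pairs. The surveys of the last window make all Q-vectors exact. The state in round $H$ is therefore settled. By Proposition 7 and (6), the estimate changes afterwards with probability at most $1/4$. This proves the first claim.

Put $\sigma_0=0$. Let $\sigma_{r+1}$ be the first round $k\ge\sigma_r+H$ in which $\hat a(k)$ is not an $\varepsilon$-equilibrium, or $\infty$ if there is none. The strong Markov property gives $\Pr(\sigma_r<\infty)\le2^{-r}$. If $\sigma_r=\infty$, then $D\le rH$. Summing the tail bound gives $\mathbb ED\le2H$. □

**Corollary 4.3.** Let $0<\varepsilon\le1$. There are constants $\xi,\eta$, depending only on $n,m,\varepsilon$, such that in every potential game with at most $n$ players, at most $m$ actions each and utilities in $[0,1]$,

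$$\mathbb ED=O\big(m\,n^8\,\varepsilon^{-2}\log^3(n/\varepsilon)\big).$$

**Proof.** Changing one coordinate at a time shows that $\max P-\min P\le n$, so we may take $L=\lceil n/\varepsilon\rceil$. The proof of Theorem 8 uses $m$ only as an upper bound on the $m_i$. With equality in (6), we have $H\le3J\lambda/\xi=192Bn^2J^2\lambda^2$. □

### 4.4 Memory requirements

Call a potential game *simple* if every action set is $\{0,1\}$, all utilities lie in $\{-1,0,\dots,4\}$, and no player is ever indifferent between its two actions. These games satisfy the no-ties assumption of Wang and Pavel (2014). On them our algorithm needs $n^{O(1)}$ states per player, including the stored payoffs.

**Theorem 9.** (a) A payoff-based rule that stabilizes all simple games with at most $n$ players, $n\ge2$, has at least $n$ states.

(b) No payoff-based rule stabilizes all simple games while visiting, in each game and from each initial state, almost surely only finitely many states.

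**Proof.** (a) Put $\psi(s)=2\min(s,2)$, and consider the $n$-player game

$$\mathcal U_l(a)=\psi\Big(\sum_h a_h\Big)-3a_l. \tag{7}$$

It is simple, with potential $\psi(\sum_h a_h)-3\sum_h a_h$. Action $0$ is strictly dominant, so the zero profile is its only equilibrium.

Suppose that the rule has fewer than $n$ states. In any joint state, two players $i,i'$ then share a state. Form a new game by deleting $i'$ and counting $a_i$ twice in the argument of $\psi$. This game is also simple: its potential is the new $\psi$-term minus $3\sum_{h\ne i'}a_h$, and there are no ties because $\psi$ takes even values. The zero profile is not an equilibrium of it, since $i$ gains $1$ by deviating. As the rule stabilizes the new game, some path leads from the given states to a nonzero estimate.

This path can be reproduced in (7) by letting $i'$ take the same actions and transitions as $i$, since all payoffs then agree. So in (7) a nonzero estimate is reachable from every joint state. The chain is finite, so nonzero estimates occur infinitely often almost surely. This is a contradiction.

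(b) Suppose that such a rule exists. In each simple game the chain almost surely enters a finite closed communicating class. On any such class the estimate is a fixed equilibrium.

Take such a class $R$ for the one-player game $\mathcal U(a)=-a$, and fix $z\in R$. The estimate on $R$ is $0$. We claim that the action sequence from $z$ is not deterministic. If it were, start two players at $z$ in the game with common utility $0$ at $(0,0)$, $-1$ at $(1,1)$ and $1$ elsewhere. They would always act alike and receive the one-player payoffs. Their estimate would remain $(0,0)$, which is not an equilibrium.

So two paths from $z$ differ in some action. Extending them back to $z$ and repeating them gives two loops $\gamma,\gamma'$ of a common length $q$. Let $r\in\{0,\dots,q-1\}$ be the first position at which their actions differ.

Now take players $l=0,\dots,q-1$ with $\mathcal U_l=-a_l$, and one more player $*$ with

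$$\mathcal U_*=-a_*+2\pi,\qquad \pi=(a_0+\dots+a_{q-1})\bmod 2 .$$

This game is simple, with potential $-a_*-\sum_l a_l$, and its only equilibrium is zero.

Let $y$ be the joint state of the first $q$ players in which player $l$ is on $\gamma$, $l$ steps before its end. These players evolve as independent chains on $R$. The product of their stationary distributions is stationary and has full support on $R^q$, so $y$ is recurrent. Starting them at $y$ shows that some finite closed communicating class of the whole system contains a state $(y,w)$.

Start from $(y,w)$ at time $0$. Let player $l$ follow $\gamma$ to $z$, and then choose between $\gamma$ and $\gamma'$ at each of the times $l,l+q,l+2q,\dots$. Exactly one choice is made at each time $t$. It affects no action before time $t+r$, and reversing it flips $\pi$ at time $t+r$. By making the choices in order, any finite sequence of parities from time $r$ on can be produced with positive probability. The parities before time $r$ do not depend on the choices.

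Let $w'$ be a possible state of player $*$ at time $r$ under those earlier parities. The rule stabilizes the one-player game $\mathcal U(a)=a$, so in that game some path leads from $w'$ to the estimate $1$. Prescribe parities equal to the actions on this path. On playing those actions, player $*$ receives $-a_*+2a_*=a_*$, so it can follow the same path. The closed class therefore contains a nonzero estimate, which is a contradiction. □

*Remark 4.2.* By part (a) and Theorem 6, stabilizing all simple games with at most $n$ players takes $\Theta(\log n)$ bits per player. Part (b) shows that Assumption 3.1 cannot be replaced by an estimate of $n$ that grows for a while and then stops. Both parts concern rules that recover from every initial state.

## 5. EXAMPLES

### 5.1 Exploring one at a time is not enough

In Wang and Pavel (2014), the estimate $\hat a_i$ maximizes $Q_i$, and a mixed strategy $x_i$ moves towards $\hat a_i$ with a constant step. Actions are drawn from a mixture $\chi_i$ of $x_i$ and the uniform distribution. The uniform weight tends to a constant $\xi>0$ as $x_i$ approaches a vertex. The played component is updated by

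$$Q_{ij}\leftarrow\chi_{ij}Q_{ij}+(1-\chi_{ij})\,\mathcal U_i(a(k)).$$

Take two players with actions $\{0,1\}$ and

$$\mathcal U_1=-a_1-(4/\xi)\,a_2,\qquad \mathcal U_2=-a_2 .$$

This game has potential $-a_1-a_2$, no ties, and the unique equilibrium $(0,0)$. Consider any run in which both players explore infinitely often but eventually never together, as their Assumption 4.3 provides.

Suppose that $\hat a(k)=(0,0)$ for all large $k$. The step-sizes of player 1 then tend to $\xi/2$ for action $0$ and to $1-\xi/2$ for action $1$. Eventually it plays action $1$ only against action $0$, so $Q_{11}\to-1$. Its payoffs are nonpositive, so $\limsup Q_{10}\le0$.

The profile $(0,1)$ is played infinitely often. Along the rounds just after it, the upper limit of $Q_{10}$ is at most $-(\xi/2)(4/\xi)=-2$. Hence $\hat a_1(k)=1$ infinitely often, which is a contradiction. So their recursion does not converge to the equilibrium, whatever the initial Q-values. The algorithm of Section 3 does, by Corollary 4.2.

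### 5.2 A game outside the earlier classes

Take four players with actions $\{0,1\}$ and

$$\mathcal U_1=\mathcal U_2=\mathbf 1[a_1=a_2]+a_1a_2a_3,$$

$$\mathcal U_3=(1-a_1a_2)\mathbf 1[a_3=a_4],\qquad \mathcal U_4=(1-a_1a_2)\mathbf 1[a_3\ne a_4].$$

Its pure equilibria are the profiles with $a_1=a_2=1$. When $a_1=a_2=0$, players 1 and 2 are satisfied, and players 3 and 4 cannot affect their payoffs. So the game is neither generalized weakly acyclic nor interdependent.

Its only autonomous sets are $\emptyset$ and $\mathcal I$, so Theorem 6 applies. Players 1 and 2 can escape from $(0,0)$ when their pulses of action $1$ coincide while player 3 searches.

## 6. CONCLUSIONS

Constant parameters, finite memory and independent exploration are compatible with almost sure convergence of the estimated equilibrium from every initial state. For the algorithm given here this happens exactly in the extendable games. It requires a known bound on the number of players affecting each utility, and a number of bits logarithmic in that bound. Neither requirement can be removed. We have not optimized the polynomial in Corollary 4.3, and noisy payoffs remain to be treated.
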